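\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf At Most One Equilibrium in Scalar-Parameterized
Prosumer Bidding:\\ A Monotonicity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a uniform-price market, a prosumer can express both its wish to buy and
its wish to sell through one scalar bid. For a mechanism of this kind, Alawad,
Zaman, Alshehri and Ba\c{s}ar showed under concavity assumptions that a pure
Nash equilibrium, when there is one, is unique, and that its allocation is the
unique maximizer of a modified welfare. In this paper, we give a short proof
of their theorem. As in their proof, the price is positive and each bidder is
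bound by its own supply capacity. We assume only that the utilities are
strictly increasing and differentiable. The proof writes the equilibrium
condition as one inequality per prosumer and adds these inequalities, with no
use of concavity or of Karush--Kuhn--Tucker conditions. Finally, a case study
shows that the original assumptions do not guarantee an equilibrium, and we
prove existence under an explicit curvature condition and a capacity bound.
\end{abstract}

\section{Introduction}\label{sec:intro}
When a few agents share a divisible resource through a market, each of them
can move the price, and the allocation need not maximize the social welfare.
It often maximizes a different function, in which the true utilities are
replaced by modified ones. Such a description proves uniqueness of the
equilibrium allocation and reduces its computation to one optimization
problem. For the proportional mechanism of \cite{kelly}, the description goes
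back to Hajek and Gopalakrishnan; see the account in \cite{jt04}.

\subsection{Scalar bids: from suppliers to prosumers}
Competition in general supply functions was studied in \cite{km}.
\cite{jt11} restricted the suppliers to a one-parameter family and described
the equilibrium through modified costs. Capacity limits were added in
\cite{xu}, transmission networks in \cite{lin}, and strategic consumers in
\cite{ndrio}. \cite{azab} introduced the mechanism considered here, in which
the same parameter decides whether an agent buys or sells. Its main result
\cite[Theorem~2]{azab} states that, under concavity assumptions, the
allocation at a Nash equilibrium is the unique solution of a modified welfare
problem, and that there is no other equilibrium.

\subsection{Earlier proofs: concavity and optimality conditions}
The proof in \cite{azab} follows the pattern of \cite{jt11,ndrio}. It rules
out certain signs of the bids, computes a second derivative to find where each
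payoff is concave, and shows that the modified welfare is strictly concave. It
then derives one Karush--Kuhn--Tucker (KKT) system for the game and another
for the welfare problem, and matches their interior and boundary cases. The
recent analysis of a family of uniform-price mechanisms in \cite{cfs} likewise
passes from first-order conditions to the maximizer of a concave function. For
the proportional mechanism, \cite{ahs} gave another uniqueness proof, based on
a generalization of diagonal strict concavity. All of these arguments start
from first-order information and need a concavity property to reach a global
conclusion.

\subsection{Proof objectives and the role of monotonicity}
Our goal is to prove \cite[Theorem~2]{azab} without this detour, since the
Nash condition is already global. We show that whenever the utility is
strictly increasing, the Nash inequality of a prosumer implies, deviation by
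deviation, the strict optimality inequality of a \emph{price taker} with the
modified utility. Adding over the prosumers cancels the payments and proves
that the allocation is the unique maximizer. A single derivative is taken at
the end, to identify the price.

The modified utilities are those of \cite{azab}. Letting a bidder choose a
point on its residual curve is a standard device \cite{km}. The summation is
the usual proof of the first welfare theorem, known in optimization as
Lagrangian sufficiency \cite{everett}. Our contribution is the comparison
that joins these steps, equation \eqref{eq:key} below, which we have not seen
used for this purpose.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:nash} states the
results. Section~\ref{sec:case} works out two examples, and
Section~\ref{sec:end} concludes. Appendices~\ref{app:lemma}
and~\ref{app:thm} contain the entire proof of the main theorem.

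\section{Bidding Rule and Market Model}\label{sec:model}
There are $N\ge2$ prosumers, each with inelastic demand $d>0$ and supply
capacity $s>0$. These are $d_{min}$ and $s_{max}$ in \cite{azab}. We write
\begin{equation*}
D=(N-1)d .
\end{equation*}
Prosumer $i$ bids $\theta_i\in\mathbb R$. When $\sum_j\theta_j<0$, the price
and the net purchases are
\begin{equation}\label{eq:mech}
p=-\frac{\sum_j\theta_j}{Nd}>0,\qquad q_i=d+\frac{\theta_i}{p},
\end{equation}
so that $\sum_i q_i=0$. The payoff of prosumer $i$ is $S_i(q_i)-pq_i$, where
the utility/cost function $S_i$ satisfies the following.

\begin{assumption}\label{as:one}
Each $S_i$ is strictly increasing and differentiable on $[-s,\infty)$.
\end{assumption}

Given the other bids, a bid of prosumer $i$ is \emph{admissible} if it yields
$p>0$ and $q_i\ge-s$. A \emph{Nash equilibrium} is a profile of admissible
bids at which no prosumer has an admissible bid with a larger payoff.

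This is the game analyzed in \cite[Appendix~D]{azab}, where each prosumer
optimizes subject to its own capacity and to
$\theta_i<-\sum_{j\ne i}\theta_j$. The displayed definition
\cite[Eq.~(8)]{azab} leaves these two constraints implicit. Positivity of the
price is enforced there by the operator. Without the capacity constraint there
would be no equilibrium to discuss, because $\theta_i\to-\infty$ gives
$p\to\infty$ and $q_i\to-D$, hence an unbounded payoff.

\section{Strategic Prosumers and Uniqueness of Equilibrium}\label{sec:nash}
First, we express the definition of equilibrium in terms of quantities.

\begin{lemma}\label{lem:nash}
Suppose Assumption~\ref{as:one} holds. A profile of admissible bids with price
$p$ and allocation $\bm q$ is a Nash equilibrium if and only if $s<D$ and, for
all $i$ and all $x\ge-s$,
\begin{equation}\label{eq:nash}
\Big(1+\frac xD\Big)\big(S_i(x)-S_i(q_i)\big)\le p\,(x-q_i).
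\end{equation}
\end{lemma}

Appendix~\ref{app:lemma} contains the proof, which computes what a prosumer
must pay to move from $q_i$ to $x$. Next, we recall the modified welfare
problem \cite[Eqs.~(10)--(11)]{azab}:
\begin{equation}\label{eq:prog}
\begin{aligned}
&\underset{\bm x}{\text{maximize}} &&
\tilde{\mathcal W}(\bm x)=\sum_{i=1}^N\tilde S_i(x_i),\\
&\text{subject to} && \sum_{i=1}^N x_i=0,\quad x_i\ge-s\ \text{ for all } i,
\end{aligned}
\end{equation}
where, with the usual sign convention for integrals,
\begin{equation}\label{eq:mod}
\tilde S_i(x)=\Big(1+\frac xD\Big)S_i(x)-\frac1D\int_d^x S_i(z)\,dz .
\end{equation}
The main result is the following.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:one} holds, and let $\bm\theta$ be a Nash
equilibrium with allocation $\bm q$. Then $\bm q$ is the unique solution of
\eqref{eq:prog}, and $\bm\theta$ is the only Nash equilibrium. Moreover, for
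any $k$ with $q_k\ge0$, the price and the bids are
\begin{equation}\label{eq:price}
p=\Big(1+\frac{q_k}{D}\Big)S_k'(q_k),\qquad \theta_i=p\,(q_i-d).
\end{equation}
\end{theorem}

Appendix~\ref{app:thm} contains the proof. Theorem~\ref{thm:main} includes
\cite[Theorem~2]{azab}, which reaches the same two uniqueness conclusions
under three further hypotheses:
\begin{itemize}
\item[(a)] $S_i$ is twice continuously differentiable and strictly concave,
with $S_i(d)=0$;
\item[(b)] $(1+x/D)S_i'(x)$ is strictly decreasing on $[-s,\infty)$;
\item[(c)] $q_i\ge-D-S_i'(q_i)/S_i''(q_i)$ at the equilibrium.
\end{itemize}
Since $\tilde S_i'(x)=(1+x/D)S_i'(x)$, hypothesis (b) makes \eqref{eq:prog} a
convex problem, as stated in \cite{azab}. This is useful for computing the
solution, but our proof uses none of (a)--(c).

Both theorems take an equilibrium as given. Existence is a separate question,
and Section~\ref{sec:case} shows that it can fail under (a) and (b). The next
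statement supplies a sufficient condition. It is not needed for
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:exist}
Suppose Assumption~\ref{as:one} holds, $s<D$, and each function
$(D+x)^2S_i'(x)$ is nonincreasing on $[-s,\infty)$. Then there is exactly one
Nash equilibrium.
\end{proposition}

Appendix~\ref{app:exist} contains the proof. For twice differentiable $S_i$,
the curvature condition reads $(D+x)S_i''(x)+2S_i'(x)\le0$. This is the
payoff-concavity inequality in \cite[Eq.~(9)]{azab}, written in terms of the
quantity and required at every $x\ge-s$.

\section{Case Study}\label{sec:case}
We take $N=2$, $d=D=1$, $s=1/4$ and $S_1=S_2=S$. Exchanging the two bids maps
equilibria to equilibria. By Theorem~\ref{thm:main}, an equilibrium must
therefore have $\bm q=\bm0$ and $p=S'(0)$.

First, we show that Theorem~\ref{thm:main} applies to markets that have an
equilibrium and are not concave. Let
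\begin{equation*}
S(x)=u-\tfrac1{20}\sin^2(10u),\qquad u=\frac{x}{1+x}.
\end{equation*}
Then $dS/du=1-\frac12\sin(20u)>0$, so Assumption~\ref{as:one} holds. We have
$S(0)=0$ and $(1+x)S(x)\le x$, which is \eqref{eq:nash} with $q_i=0$ and
$p=1$. Hence $\bm\theta=(-1,-1)$ is an equilibrium, and it is the only one.
At the point where $u=\pi/20$, however,
\begin{equation*}
S''(x)=(1-u)^3\big(10(1-u)-2\big)>0,
\end{equation*}
and so $\tilde S''=(1+x)S''+S'>0$ there as well. Neither $S$ nor $\tilde S$ is
concave.

Second, we show that concavity of $S$ and $\tilde S$ does not give existence.
Let
\begin{equation*}
S(x)=e^{-3/2}-e^{-3x/2},
\end{equation*}
which belongs to the family used in the case study of \cite{azab}. Hypothesis
(a) is clear. Hypothesis (b) holds because the derivative of $(1+x)S'(x)$ has
the sign of $1-\frac32(1+x)\le-\frac18$. The inequality in (c) reads
$q_i\ge-1/3$, so it holds at every feasible allocation. The only candidate for
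an equilibrium is $\bm\theta=(-3/2,-3/2)$. If prosumer~1 bids $-9/10$ instead,
the price becomes $6/5$ and the allocation becomes $(1/4,-1/4)$, which
respects both capacities. Its payoff changes by
\begin{equation*}
1-e^{-3/8}-\tfrac3{10}>0,
\end{equation*}
since $e^{3/8}>1+\frac38+\frac9{128}>\frac{10}7$. Thus this market has no Nash
equilibrium. In particular, \cite[Lemma~2]{azab} cannot be read as an
unconditional existence statement, and existence cannot be added to the
conclusions of \cite[Theorem~2]{azab}.

\section{Conclusion and Future Directions}\label{sec:end}
For strictly increasing differentiable utilities, the prosumer mechanism of
\cite{azab} has at most one pure Nash equilibrium, and the allocation of such
an equilibrium is the unique maximizer of the modified welfare. Curvature
conditions serve only to guarantee existence and to make the welfare problem
convex. A natural next step is to see whether the same comparison removes the
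convexity assumptions from networked models such as \cite{lin}.

\appendices

\section{Proof of Lemma~\ref{lem:nash}}\label{app:lemma}
By \eqref{eq:mech}, the number
\begin{equation*}
b_i:=p\,(D+q_i)=Ndp+\theta_i=-\sum_{j\ne i}\theta_j
\end{equation*}
does not depend on $\theta_i$. By changing its bid, prosumer $i$ can set any
price $p'>0$, and it then receives the quantity $x$ with $p'(D+x)=b_i$. So if
$b_i>0$, its admissible bids correspond exactly to the quantities $x$ with
$x>-D$ and $x\ge-s$, and it pays $b_ix/(D+x)$.

Some $k$ has $q_k\ge0$, hence $b_k>0$. If $s\ge D$, the payoff of this
prosumer tends to $+\infty$ as $x\downarrow-D$, so the profile is not an
equilibrium. If $s<D$, every $b_i$ is positive, and moving from $q_i$ to any
$x\ge-s$ changes the payment by
\begin{equation*}
\frac{p\,(D+q_i)\,x}{D+x}-pq_i=\frac{p\,(x-q_i)}{1+x/D}.
\end{equation*}
Inequality \eqref{eq:nash} says precisely that the change in utility is at
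most this amount. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Let $x\ge-s$ and $x\ne q_i$. Directly from \eqref{eq:mod},
\begin{equation}\label{eq:key}
\begin{aligned}
\tilde S_i(x)-\tilde S_i(q_i)
={}&\Big(1+\frac xD\Big)\big(S_i(x)-S_i(q_i)\big)\\
&-\frac1D\int_{q_i}^{x}\big(S_i(z)-S_i(q_i)\big)\,dz .
\end{aligned}
\end{equation}
The first term is at most $p(x-q_i)$ by \eqref{eq:nash}. The integral is
positive, whether $x>q_i$ or $x<q_i$, because $S_i$ is strictly increasing.
Therefore
\begin{equation*}
\tilde S_i(x)-\tilde S_i(q_i)<p\,(x-q_i).
\end{equation*}
The allocation $\bm q$ is feasible for \eqref{eq:prog}. For any other feasible
$\bm x$, summing over $i$ gives
\begin{equation*}
\tilde{\mathcal W}(\bm x)-\tilde{\mathcal W}(\bm q)<p\sum_i(x_i-q_i)=0 .
\end{equation*}
Thus $\bm q$ is the unique solution of \eqref{eq:prog}, and all equilibria
share this allocation.

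Take $k$ with $q_k\ge0$. For $i=k$, the two sides of \eqref{eq:nash} are equal
at $x=q_k$, an interior point of $[-s,\infty)$, so their derivatives agree
there. This gives $p=(1+q_k/D)S_k'(q_k)$. Hence $\bm q$ determines $p$, and by
\eqref{eq:mech} it determines every bid $\theta_i=p(q_i-d)$. \qed

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}
Put $h_i(x)=(D+x)^2S_i'(x)$. This function is positive, since otherwise $S_i'$
would be nonpositive on a half-line. Let $\bm q$ maximize the continuous
function $\tilde{\mathcal W}$ on the nonempty compact feasible set of
\eqref{eq:prog}, and set
\begin{equation*}
m_i=\tilde S_i'(q_i)=\frac{h_i(q_i)}{D(D+q_i)},\qquad p=\max_i m_i>0 .
\end{equation*}
If $m_i<p$, then $q_i=-s$. Otherwise, moving a small quantity from $i$ to a
prosumer $j$ with $m_j=p$ would increase $\tilde{\mathcal W}$. Hence
$m_i(x-q_i)\le p(x-q_i)$ for all $i$ and all $x\ge-s$.

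The function $S_i(x)+h_i(q_i)/(D+x)$ has derivative
$(h_i(x)-h_i(q_i))/(D+x)^2$, so it is largest on $[-s,\infty)$ at $x=q_i$.
Rearranging this fact gives
\begin{align*}
\Big(1+\frac xD\Big)\big(S_i(x)-S_i(q_i)\big)&\le m_i(x-q_i)\\
&\le p\,(x-q_i).
\end{align*}
The bids $\theta_i=p(q_i-d)$ produce the price $p$ and the allocation $\bm q$.
They form a Nash equilibrium by Lemma~\ref{lem:nash}, and it is the only one
by Theorem~\ref{thm:main}. \qed

\end{document}
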